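# One neuron short of connectivity: tight bounds on paths between optimal ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Mishkin and Pilanci proved that the global minima of a two-layer ReLU network with weight decay form a connected set once the width exceeds the number of samples $n$. We determine how long connecting paths can be with one neuron less. For large $n$ and every input dimension $13\le d\le n$, we construct two global minima of width $n$ that are connected, but only by paths longer than their norm by a factor $\exp(\Omega(nd\log(2n/d)))$. A matching upper bound holds for all data. The worst case is therefore $n^{\Theta(n)}$ in fixed dimension and $2^{\Theta(n^2)}$ when $d=n$. The lower bound holds modulo permutations, with biases, and for a sublevel set on an open set of datasets. We also show that the connectivity threshold $\min\{m^*+M^*,n+1\}$ is attained for all values of its parameters with $m^*\ge5$.

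## 1 Introduction

Trained neural networks can often be joined by a simple curve of low loss (Garipov et al., 2018; Draxler et al., 2018). This observation has two parts: a path exists, and it is short. Topological results on the loss landscape address the first part.

For two-layer ReLU networks with weight decay, Kim et al. (2025) describe the topology by a *staircase of connectivity*. Let $m^*$ and $M^*$ be the sizes of the smallest and largest irreducible optimal networks. The optimal set has an isolated point at width $M^*$, and it is connected from width $\min\{m^*+M^*,n+1\}$ on. There are two natural ways to improve this theorem. The last step might come earlier. Failing that, minima that are connected just below it might be joined by short paths. We rule out both, and we find the order of the exponent in the worst-case path length.

Two obstacles arise at width $n$. First, every sample that we add to constrain the network also gives it a neuron with which to evade the constraint. Second, a tight bound requires a constant fraction of the neurons to store $\Omega(d\log(2n/d))$ bits each, although there is only one sample per neuron.

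Our findings are as follows.

- **Neurons as integer registers:** At width exactly $n$, the optimal set can simulate a system of linear equations in which only a few variables may leave the integers at a time. A single neuron stores each variable (Proposition 2).

- **The length of paths at width $n$:** The worst-case length of a shortest path between connected minima, divided by their norm, is $(2n/d)^{\Theta(nd)}$ (Theorem 1). The number of activation patterns that a path must visit can be a fixed power of the number of all patterns.

- **The positions of the steps:** For $m^*\ge5$, the last step can occur at every width that the staircase permits (Theorem 2).

Section 2 introduces a class of problems with explicit optimal sets. Section 3 states the main results, and Section 4 extends them. All proofs are in the appendix.

### 1.1 Related Work

**Optimal sets of regularized networks.** Pilanci and Ergen (2020) reformulated the training problem as a convex program, and Mishkin and Pilanci (2023) showed that its optimal set is a polytope. Kim et al. (2025) related the optimal networks of width $m$ to the points of this polytope with at most $m$ nonzero entries. We adopt their viewpoint. Our chains of unit vectors extend the partial sums on a circle that they use to construct non-unique interpolators. The link between the dual constraint and zonotopes appears in Wang and Pilanci (2023). Recent work studies connectivity for one-dimensional inputs (Eshima and Yamada, 2026) and the decay of loss barriers with width (Baturin, 2026).

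**Limits of mode connectivity.** Without regularization, Nguyen (2021) showed that width $n$ can give disconnected sublevel sets. Kuditipudi et al. (2019) gave overparameterized networks with disconnected minima, as well as short paths between dropout-stable ones. Freeman and Bruna (2017) estimated normalized path lengths numerically. Zhao et al. (2025) point out that connected minima need not be easy to connect, and suggest geodesic distance and the number of segments as measures. We know of no published superpolynomial lower bound on geodesic distance in our setting.

**Combinatorial reconfiguration.** Long shortest paths between solutions are familiar for satisfiability and colorings (Gopalan et al., 2009; Bonsma and Cereceda, 2009). Kimura and Suzuki (2021) study single-variable moves in integer linear systems, and Cardinal et al. (2018) encode reconfiguration problems in a constant number of linear constraints. Example 1 uses the standard idea of nested counters from this area. Our contribution is to realize such a system in an optimal set, with as many neurons as samples and with an optimal range for the variables.

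### 1.2 Problem Setting and Notations

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y\in\mathbb R^n$ and $\beta>0$. A network $\theta=(w_j,\alpha_j)_{j=1}^m$ has objective

$$L(\theta)=\frac12\Big\|\sum_{j=1}^m (Xw_j)_+\alpha_j-y\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|w_j\|^2+\alpha_j^2\big).\tag{1}$$

We write $\Theta^*(m)$ for its set of global minimizers. Norms and lengths are Euclidean unless marked otherwise, and connected means path-connected. We write $[k]=\{1,\dots,k\}$ and use $1(\cdot)$ for an indicator. The *activation pattern* of $\theta$ is $(1(Xw_j\ge0))_{j=1}^m$.

Let $\operatorname{dist}(\theta,\theta')$ be the infimum of the lengths of paths from $\theta$ to $\theta'$ within the optimal set. Define

$$\Lambda(n,d)=\sup\frac{\operatorname{dist}(\theta,\theta')}{\|\theta\|}.$$

The supremum is over all $X,y,\beta$ and all nonzero $\theta,\theta'$ that are connected in $\Theta^*(n)$.

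A network is *irreducible optimal* if it minimizes (1) over all widths and the vectors $(Xw_j)_+$ of its nonzero neurons are linearly independent. The least and greatest numbers of nonzero neurons in such a network are $m^*$ and $M^*$. Let $m_{\rm con}$ be the least width from which on $\Theta^*(m)$ is always connected. When $M^*\ge2$, Theorem 2 of Kim et al. (2025) gives

$$M^*+1\le m_{\rm con}\le\min\{m^*+M^*,\,n+1\}.\tag{2}$$

## 2 Optimal polytopes from subset sums

We choose labels for which every optimal residual equals one. The optimal neurons then point along the longest subset sums of the data.

Given nonzero rows $x_1,\dots,x_n$, put $x_S=\sum_{i\in S}x_i$ and define

$$\beta=\max_{S\subseteq[n]}\|x_S\|,\qquad V=\{x_S:\|x_S\|=\beta\},\qquad h_v=(Xv)_+.$$

Let $y^*\ne0$ be a nonnegative combination of the vectors $h_v$, $v\in V$, and set $y=y^*+\mathbf 1$. Define

$$\mathcal P=\Big\{c\in\mathbb R_{\ge0}^V:\sum_v c_vh_v=y^*\Big\},\qquad \mathcal P(m)=\{c\in\mathcal P:|\operatorname{supp}c|\le m\}.$$

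**Proposition 1.** *Suppose $\mathcal P(m)\neq\emptyset$.*

*(a) A network belongs to $\Theta^*(m)$ if and only if every neuron has the form $(w_j,\alpha_j)=\alpha_j(v_j/\beta,1)$ with $\alpha_j\ge0$ and $v_j\in V$, and the vector*
$$c(\theta)_v=\sum_{j:\,v_j=v}\alpha_j^2/\beta$$
*belongs to $\mathcal P$. These networks are optimal over all widths. The map $c:\Theta^*(m)\to\mathcal P(m)$ is continuous, onto, and invariant under permutations of the neurons.*

*(b) Let $c^0,\dots,c^T\in\mathcal P$, and suppose that the union of any two consecutive supports has size at most $m$. Then some path in $\Theta^*(m)$ is mapped by $c$ to the polygonal line through these points.*

*(c) All points of $\mathcal P$ have the same coordinate sum $\mu$, and all points of $\Theta^*(m)$ have the same norm $\rho$. If a path of length $\ell$ in $\Theta^*(m)$ joins $\theta$ to $\theta'$, then $\|c(\theta)-c(\theta')\|_1\le3m\mu\ell/\rho$.*

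Thus $\mathcal P$ is the optimal polytope of Mishkin and Pilanci (2023) for these data. It remains to design $V$ and the linear relations among the $h_v$.

## 3 The optimal set below the last step

### 3.1 Neurons as integer registers

The following proposition is our main construction.

**Proposition 2** (Integer registers)**.** *Let $k,q,r\ge1$ and $p_1,\dots,p_r\ge2$ be integers. Put*

$$Q=\prod_{t=1}^r p_t,\qquad E=\{0,\dots,Q-1\},\qquad n=3k+q+3+\sum_{t=1}^r(p_t-1),\qquad d=q+4+2r.$$

*Let $G\in\mathbb R^{q\times k}$ have columns $\gamma_1,\dots,\gamma_k$, and let $z^0\in E^k$. There are a problem as in Section 2, with $n$ samples in $\mathbb R^d$, and a continuous permutation-invariant map*

$$Z:\Theta^*(n)\to\{z\in\mathbb R^k_{\ge0}:Gz=Gz^0\}$$

*with the following properties.*

*(i) Suppose $z^0,\dots,z^T\in E^k$ all solve $Gz=Gz^0$, and consecutive ones differ in at most $q$ coordinates. Then there are connected $\theta,\theta'\in\Theta^*(n)$ with $Z(\theta)=z^0$ and $Z(\theta')=z^T$.*

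*(ii) If $Z$ is not constant along a path in $\Theta^*(n)$, then at every point of that path the columns $\gamma_l$ with $Z_l\notin E$ fail to span $\mathbb R^q$.*

*(iii) A path of length $\ell$ in $\Theta^*(n)$ changes each coordinate of $Z$ by at most $3n^3Q^2\ell/\rho$.*

The direction of an optimal neuron encodes the name of a register and the $r$ digits of its value. All registers share the samples that distinguish the digits. This is why their range $Q$ is a product while their cost in samples is a sum.

Of the $n$ neurons, $k$ hold values and $q$ are free to change them. The other $n-k-q$ must be kept from helping. We achieve this by making $y^*$ generic along a subspace of dimension $n-k-q$. The features of every optimal network then have a span that contains this subspace.

### 3.2 The length of paths at width $n$

**Theorem 1** (Tight bound on path lengths)**.** *For $n\ge2100$ and $13\le d\le n$,*

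$$(2n/d)^{nd/8400}\ \le\ \Lambda(n,d)\ \le\ (2n/d)^{2nd}.$$

*More precisely, let $R=(2n/d)^{nd/8400}$. There is a problem with two connected minima $\theta,\theta'\in\Theta^*(n)$, both optimal over all widths, with the following property. Every path in $\Theta^*(n)$ from $\theta$ to any permutation of $\theta'$ has length at least $R\|\theta\|$ and visits at least $R$ distinct activation patterns.*

For comparison, at width $2n$ the same two networks are joined by the quarter circle $(\theta\cos t,\theta'\sin t)$, which has length $\pi\|\theta\|/2$.

The upper bound counts activation patterns. For the lower bound, we apply Proposition 2 to the following system.

**Example 1** (Nested counters)**.** Consider counters $s_1,\dots,s_H\in\{0,\dots,4M\}$. A move changes one counter by one. For each $j<H$, every state must satisfy

$$s_{j+1}\equiv1\ (\mathrm{mod}\ 4)\ \Rightarrow\ s_j=4M,\qquad s_{j+1}\equiv3\ (\mathrm{mod}\ 4)\ \Rightarrow\ s_j=0.\tag{3}$$

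The last counter can travel from $0$ to $4M$. However, each crossing of the range by $s_{j+1}$ forces $2M-1$ crossings by $s_j$. Appendix C expresses (3) with $20H+4$ registers and $q=7$, taking $M=Q-1$. The resulting path needs at least $Q^H$ moves, where $H=\Omega(n)$ and $\log Q=\Omega(d\log(2n/d))$.

### 3.3 The positions of the steps

Apart from small cases, (2) is the only relation between the critical widths and the sample size.

**Theorem 2** (Every position of the last step occurs)**.** *Let $a,b,t,n$ be integers with*
$$5\le a\le b<t\le\min\{a+b,\,n+1\}.$$
*There is a problem with $n$ samples for which $m^*=a$, $M^*=b$ and $m_{\rm con}=t$. For $b\le m<t$, its optimal set is disconnected even modulo permutations.*

In this construction the optimal polytope is a segment. Its endpoints use $a$ and $b$ neurons, while its interior points use $t$.

## 4 Generalizations

Theorem 1 persists when the network has regularized biases.

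**Corollary 1.** *In the lower bound of Theorem 1, the last column of $X$ can be taken to be $\mathbf 1$.*

The construction uses exact linear relations among the data. Its consequence for sublevel sets survives perturbation.

**Corollary 2.** *Let $X,y,\beta,\theta,\theta',R$ be as in Theorem 1. There are a level $\lambda$ and a neighborhood of $(X,y)$ such that, for every dataset in this neighborhood, $\theta$ and $\theta'$ are connected in the width-$n$ sublevel set $\{L\le\lambda\}$. Every path in that set from $\theta$ to a permutation of $\theta'$ has length at least $R\|\theta\|/2$. If the path is polygonal, it has at least $R/8$ segments.*

Finally, appending samples with zero input and zero label leaves (1) unchanged, and our upper bound applies at every width. For large $n$, the worst-case ratio is therefore $(2n/d)^{\Theta(nd)}$ at every width between $n/2$ and $n$.

## 5 Conclusion

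The last step of the staircase of connectivity cannot be lowered in terms of $m^*$, $M^*$ and $n$. One neuron below the threshold $n+1$, counting activation patterns gives the best possible bound on path length, up to a constant in the exponent.

These are worst-case results, and we have not quantified the level or the neighborhood in Corollary 2. We have also not optimized the constants. Determining $\Lambda(n,d)$ in the smallest dimensions, particularly for one input with a bias, remains open.

# Appendix

## A Proofs in Section 2

We first record a fact about signs. If $\|x_S\|=\beta$, then

$$x_i\cdot x_S>0\ \text{ for } i\in S,\qquad x_i\cdot x_S<0\ \text{ for } i\notin S.\tag{4}$$

To see this, expand $\|x_S-x_i\|^2\le\beta^2$ or $\|x_S+x_i\|^2\le\beta^2$, respectively, and use $x_i\ne0$.

**Proof of Proposition 1.** (a) Let $f=\sum_j(Xw_j)_+\alpha_j$. Since $y=y^*+\mathbf 1$,

$$L(\theta)=\frac n2+\mathbf 1^Ty^*+\frac12\|f-y^*\|^2+\sum_j\Big[\frac\beta2(\|w_j\|^2+\alpha_j^2)-\alpha_j\mathbf 1^T(Xw_j)_+\Big].$$

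We have $0\le\mathbf 1^T(Xw)_+=\max_S x_S\cdot w\le\beta\|w\|$. For $w\neq0$, the last inequality is an equality exactly when $w$ is a positive multiple of a vector in $V$. Each bracket is therefore nonnegative, and it vanishes exactly for neurons of the stated form.

Such a neuron contributes $\alpha_j^2h_{v_j}/\beta$ to $f$. Hence $L\ge n/2+\mathbf 1^Ty^*$ at every width, with equality exactly under the stated conditions. Every point of $\mathcal P(m)$ is realized by using one neuron for each element of its support. The map $c$ is continuous because the finitely many closed rays meet only at the origin.

(b) Start with one neuron for each element of $\operatorname{supp}c^0$, and set the others to zero. To pass from $c^t$ to $c^{t+1}$, assign a zero neuron to each new element of the support. As $\lambda$ runs through $[0,1]$, give the neuron assigned to $v$ the output weight
$$\big(\beta((1-\lambda)c_v^t+\lambda c_v^{t+1})\big)^{1/2}.$$
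At the end there is again one nonzero neuron per support element, so the step can be repeated.

(c) Since $\mathbf 1^Th_v=\beta^2$, we have $\mu=\mathbf 1^Ty^*/\beta^2$ and $\rho^2=2\beta\mu$. In particular, $\alpha_j\le\rho/\sqrt2$.

If neuron $j$ never vanishes along the path, it stays on one ray. Its contribution to $c$ then changes by $|\alpha_j^2-\alpha_j'^2|/\beta\le\sqrt2\rho\ell/\beta$. Otherwise $\alpha_j+\alpha_j'\le\ell$, and the change in $\ell_1$ norm is at most $(\alpha_j^2+\alpha_j'^2)/\beta\le\sqrt2\rho\ell/\beta$. Summing over $j$ gives $\sqrt2m\rho\ell/\beta=2\sqrt2\,m\mu\ell/\rho$. ∎

## B Proofs in Section 3.1

The optimal directions will be indexed by

$$\Omega=\{0,\dots,k\}\times\{0,1,2\}\times\prod_{t=1}^r\{0,\dots,p_t-1\}.$$

We write $\omega=(i,a,\sigma)$, and call $i$ the position, $a$ the mode and $\sigma$ the digit string. The value $\varphi(\sigma)=\sum_t\sigma_t\prod_{t'<t}p_{t'}$ is a bijection from digit strings to $E$. Put $\gamma_0=0$.

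Let $\mathcal F$ be the space of functions on $\Omega$ spanned by the following families:

- **(F1)** all functions of just one of the $r+2$ coordinates;
- **(F2)** $1(i=l)\,1(a=0)$, for $l\in[k]$;
- **(F3)** $1(i=l)\,(\varphi(\sigma)+1(a=2))$, for $l\in[k]$;
- **(F4)** the $q$ coordinates of $1(a=2)\,\gamma_i$.

**Lemma B.1.** *There is $X\in\mathbb R^{n\times d}$ with nonzero rows such that $V$ is in bijection with $\Omega$ and*
$$\{\omega\mapsto\xi\cdot h_\omega:\xi\in\mathbb R^n\}=\mathcal F.$$
*Moreover, the sum of all rows belongs to $V$.*

**Proof.** *Step 1: chains.* For each factor $\{0,\dots,p-1\}$ of $\Omega$, define unit vectors

$$A_j=\Big(\varepsilon j,\ \varepsilon^2g_j,\ \sqrt{1-\varepsilon^2j^2-\varepsilon^4\|g_j\|^2}\Big),\qquad 0\le j<p.$$

For the position factor, take $g_j=\gamma_j$. For the other factors, omit $g_j$. Place these $r+2$ chains in orthogonal coordinate blocks. Their total dimension is $(q+2)+2+2r=d$.

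The increments $\Delta_j=A_j-A_{j-1}$ equal $(\varepsilon,0,\dots,0)+O(\varepsilon^2)$ within their blocks. Fix $\varepsilon>0$ so small that any two increments of the same chain have positive inner product, and the norms of all increments sum to less than one.

The equality $\|A_j\|=\|A_{j-1}\|$ gives
$$2A_0\cdot\Delta_j+\|\Delta_j\|^2=-2\sum_{j'<j}\Delta_{j'}\cdot\Delta_j.$$
Consequently, for $I\subseteq[p-1]$,

$$\Big\|A_0+\sum_{j\in I}\Delta_j\Big\|^2=1-2\sum_{j\in I}\ \sum_{j'<j,\ j'\notin I}\Delta_{j'}\cdot\Delta_j.$$

This is at most one, with equality exactly when $I$ is an initial segment, possibly empty.

*Step 2: the product.* Take as samples all the increments and one base point, the sum of the $r+2$ vectors $A_0$. A subset sum without the base point has norm less than one. By Step 1, the longest subset sums use the base point and an initial segment of each chain. They are the vectors $v(\omega)$ whose blocks are the chain elements selected by $\omega$, and $\beta^2=r+2$.

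Associate with a sample $x$ the function $\omega\mapsto(x\cdot v(\omega))_+$. For an increment $\Delta_j$, this function depends only on the coordinate of its chain. By (4), it vanishes when that coordinate is less than $j$ and is positive when it equals $j$. These triangular families span the functions of one coordinate that vanish at zero. The functions of all samples sum to the constant $\beta^2$. Together they therefore span exactly the same space as (F1).

*Step 3: splitting samples.* Given $\pi_1,\dots,\pi_s\in\mathbb R^d$, put $\pi_0=-\sum_{b=1}^s\pi_b$. We may replace a sample $x$ by the cluster

$$\frac{x}{s+1}+\eta\pi_b,\qquad b=0,\dots,s.$$

We claim that, for small $\eta>0$, splitting any collection of samples preserves $V$.

Subset sums made of whole clusters do not change. At $\eta=0$, every other subset sum has the form $\sum_i\lambda_ix_i$, with all $\lambda_i\in[0,1]$ and some $\lambda_i\in(0,1)$. The squared norm is at most $\beta^2$ on this cube and is strictly convex in each $\lambda_i$. Such a sum therefore has norm less than $\beta$. These finitely many strict inequalities persist for small $\eta$, and the new samples remain nonzero. This proves the claim.

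By (4), a whole cluster is active on $v(\omega)$ exactly when $x$ was. Its functions span the old function of $x$ together with

$$1(x\cdot v(\omega)>0)\ \pi_b\cdot v(\omega),\qquad b\in[s].$$

Both $\gamma_i$ and $\varphi(\sigma)$ are linear in $v(\omega)$. Every function of the mode is affine in $v(\omega)$, because three distinct points on a circle are affinely independent. Choose $\pi_1,\pi_2$ so that, up to additive constants,

$$\pi_1\cdot v(\omega)=1(a=0),\qquad \pi_2\cdot v(\omega)=\varphi(\sigma)+1(a=2).$$

Split each position increment into three samples using these vectors. The $l$-th increment is active exactly when $i\ge l$. Taking differences in $l$ shows that, modulo (F1), this adds exactly (F2) and (F3).

Also split the second mode increment into $q+1$ samples, using vectors that read the coordinates of $\gamma_i$. This increment is active exactly when $a=2$, so it adds (F4).

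There are now $1+3k+(q+2)+\sum_t(p_t-1)=n$ samples. Their sum is $v(\omega)$ for the coordinatewise largest $\omega$. ∎

By the lemma, $c,c'\in\mathbb R^\Omega$ satisfy $\sum c_\omega h_\omega=\sum c'_\omega h_\omega$ if and only if $\langle c,F\rangle=\langle c',F\rangle$ for all $F\in\mathcal F$.

Let $\Omega_0$ consist of the indices $(0,0,\sigma)$ with at most one nonzero digit, together with $(i,1,0)$ and $(i,2,0)$ for $0\le i\le k$. Then

$$|\Omega_0|=1+\sum_t(p_t-1)+2(k+1)=n-k-q.$$

Put $W=\operatorname{span}\{h_\omega:\omega\in\Omega_0\}$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and set $e_0=0$.

**Lemma B.2.** *We have $\dim W=n-k-q$. There is a linear map $\Pi:\mathbb R^n\to\mathbb R^k\times\mathbb R^q$ that vanishes on $W$ and satisfies*
$$\Pi h_{(i,a,\sigma)}=\big(1(a=0)\,e_i,\ \varphi(\sigma)\gamma_i\big).$$

**Proof.** Suppose $c$ is supported on $\Omega_0$ and is orthogonal to $\mathcal F$. The functions $1(\sigma_t=j)$, for $j\ge1$, show that all entries with a nonzero digit vanish. For $l\ge1$, (F3) gives $c_{(l,2,0)}=0$, and then $1(i=l)$ gives $c_{(l,1,0)}=0$. The indicators of the three modes eliminate the remaining entries. This proves linear independence.

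The first component of the required map is (F2). The coordinates of the second also belong to $\mathcal F$, since

$$\varphi(\sigma)\gamma_i=\sum_{l=1}^k\gamma_l\,1(i=l)\big(\varphi(\sigma)+1(a=2)\big)-1(a=2)\gamma_i.$$

Thus $\Pi$ exists by Lemma B.1. Both components vanish on $\Omega_0$. ∎

**Proof of Proposition 2.** *The labels.* Let $\delta_\omega$ denote the standard basis of $\mathbb R^\Omega$. Write $\sigma^{(t)}$ for the digit string obtained from $\sigma$ by setting all digits except the $t$-th to zero. For $l\in[k]$ and $s=\varphi(\sigma)\in E$, define

$$\kappa(l,s)=\delta_{(l,0,\sigma)}-\sum_{t=1}^r\big(\delta_{(0,0,\sigma^{(t)})}-\delta_{(0,0,0)}\big)-s\big(\delta_{(l,2,0)}-\delta_{(l,1,0)}-\delta_{(0,2,0)}+\delta_{(0,1,0)}\big).$$

Its pairing with a function $F$ in (F1) is $F(l,0,0)$. Its pairings with the families (F2), (F3) and (F4) are the vectors $e_l$, $0$ and $-s\gamma_l$, respectively.

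For $\tau\in[kQ,2kQ]^{\Omega_0}$, extended by zero to $\Omega$, and for $z\in E^k$, put

$$c^z=\tau+\sum_{l=1}^k\kappa(l,z_l).$$

The negative contributions lie in $\Omega_0$ and total at most $kQ$ in each coordinate. Hence $c^z\ge0$. The pairings just computed show that $\sum_\omega c^z_\omega h_\omega$ depends on $z$ only through $Gz$.

Set $y^*=\sum_\omega c^{z^0}_\omega h_\omega$. Then $c^z\in\mathcal P$ whenever $Gz=Gz^0$, and $c^z$ has at most $n-q$ nonzero entries. We choose $\tau$ so that

$$\text{every subspace spanned by some of the }h_\omega\text{ that contains }y^*\text{ also contains }W.\tag{5}$$

This is possible because there are finitely many subspaces spanned by the $h_\omega$. If one of them does not contain $W$, the values of $\tau$ that put $y^*$ in it lie in a proper affine subspace of $\mathbb R^{\Omega_0}$.

*The map $Z$.* For $c=c(\theta)$, define

$$Z_l=\sum_{a,\sigma}c_{(l,a,\sigma)}\,\varphi(\sigma)\ge0,\qquad l\in[k].$$

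This gives $Z=z$ when $c=c^z$. Applying $\Pi$ to $\sum c_\omega h_\omega=y^*$ yields

$$\sum_\sigma c_{(l,0,\sigma)}=1\quad(l\in[k]),\qquad GZ=Gz^0.\tag{6}$$

*Property (i).* Outside $\Omega_0$, the vector $c^z$ has one nonzero entry for each $l$, at an index determined by $z_l$. If $z,z'$ differ in at most $q$ coordinates, the union of the supports of $c^z$ and $c^{z'}$ has size at most $|\Omega_0|+k+q=n$. Apply Proposition 1(b).

*Property (ii).* The image of the path in $\mathcal P(n)$ is connected and has more than one point. Each point $c$ of this image is therefore a limit of other points of $\mathcal P(n)$. There are finitely many possible supports, so $c$ and some other point of $\mathcal P$ are supported in a common set $S$ with $|S|\le n$.

Their difference is a linear relation among the $h_\omega$, $\omega\in S$. The span $U$ of these vectors thus has dimension at most $n-1$. By (5), $W\subseteq U$, and Lemma B.2 gives

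$$\dim\Pi U\le(n-1)-(n-k-q)=k+q-1.$$

By (6), $S$ contains an index $(l,0,\sigma)$ for every $l\in[k]$. Hence $\Pi U$ projects onto $\mathbb R^k$, and

$$U_0=\{g\in\mathbb R^q:(0,g)\in\Pi U\}$$

has dimension at most $q-1$.

Suppose $\gamma_l\notin U_0$. Then $S$ contains only one index of the form $(l,0,\sigma)$, since the images of two would differ by a nonzero multiple of $(0,\gamma_l)$. It also contains no index $(l,a,\sigma')$ with $a\ne0$ and $\varphi(\sigma')\ne0$. Equation (6) now gives $Z_l=\varphi(\sigma)\in E$. Thus every column with $Z_l\notin E$ lies in the proper subspace $U_0$.

*Property (iii).* We have $\mu=k+\sum_\omega\tau_\omega\le2knQ\le n^2Q$. A change in $Z_l$ is at most $Q$ times the $\ell_1$ change in $c$. Apply Proposition 1(c). ∎

## C Proofs in Section 3.2

### C.1 The upper bound

We argue at an arbitrary width $m$. Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$. By the Sauer–Shelah lemma, there are at most $(en/d)^d$ matrices $D=\operatorname{diag}(1(Xw\ge0))$.

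Choose such a matrix $D_j$ and a sign $\epsilon_j$ for every neuron. The corresponding *cell* is the closed set

$$\{\theta\in\Theta^*(m):(2D_j-I)Xw_j\ge0,\ \epsilon_j\alpha_j\ge0\text{ for all }j\}.$$

At most $2^m(en/d)^{md}$ cells cover $\Theta^*(m)$.

Rescaling a neuron shows that every minimizer satisfies $\|w_j\|=|\alpha_j|$. In the variables $u_j=|\alpha_j|w_j$, the objective on a cell is

$$\frac12\Big\|\sum_j\epsilon_jD_jXu_j-y\Big\|^2+\beta\sum_j\|u_j\|.$$

Conversely, any choice of $u_j$ in the corresponding cones gives a network with this objective. By convexity, the segment in these variables between two points of a cell is optimal.

A sum of convex functions is constant only if each summand is affine. Hence, along the segment, the fit is constant and each $u_j$ stays on one ray. The network norm $\rho$ is then constant, and every neuron moves monotonically along a ray. The resulting path has length at most the sum of the norms of the neurons at its two ends, which is at most $2\sqrt m\,\rho$.

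Two connected minimizers are linked by a sequence of distinct cells in which consecutive cells intersect. Therefore

$$\operatorname{dist}(\theta,\theta')\le2\sqrt m\;2^m(en/d)^{md}\,\|\theta\|.$$

For $m=n$, use $en/d\le(2n/d)^{3/2}$ and $2\sqrt n\,2^n\le4^n\le(2n/d)^{nd/2}$. This proves the upper bound in Theorem 1.

### C.2 The counters as a linear system

Fix $H\ge1$ and $Q\ge3$, and put $M=Q-1$.

**Lemma C.1.** *In Example 1, a state with $s_H=4M$ is reachable from the zero state. Reaching any such state takes at least $Q^H$ moves.*

**Proof.** Suppose all counters are even. We show by induction on $j$ that $s_j$ can be moved to any even value, changing only $s_1,\dots,s_j$ and leaving them all even. This is immediate for $j=1$. For $j>1$, we change $s_j$ by two as follows. First move $s_{j-1}$ to the endpoint required by the intervening odd value of $s_j$, then move $s_j$ twice. Repeating this proves reachability.

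Let $T_j$ be the least number of moves in any walk that takes $s_j$ from one endpoint of its range to the other. Then $T_1\ge4M\ge Q$. During such a walk for $s_{j+1}$, the first visits to its $2M$ odd values occur in order. At these times, (3) puts $s_j$ at alternating endpoints. Hence $T_{j+1}\ge(2M-1)T_j\ge QT_j$. ∎

For each counter $j$, introduce variables $u_{j,1},\dots,u_{j,4}$ and six affine forms:

$$f_{j,l}=u_{j,l}-u_{j,l+1}\quad(l=1,2,3),\qquad f_{j,0}=1+u_{j,4}-u_{j,1},$$

$$g_j=u_{j,4}-Mf_{j+1,1},\qquad g'_j=M-u_{j,1}-Mf_{j+1,3}.$$

Here $f_{H+1,1}=f_{H+1,3}=0$. Call $u$ *feasible* if it is integral and all these forms are nonnegative.

At a feasible point, the four forms $f_{j,l}$ sum to one, so exactly one of them equals one. Also $0\le u_{j,4}\le\dots\le u_{j,1}\le M$. The sum $s_j=\sum_lu_{j,l}$ therefore determines the four variables, and $f_{j,l}=1$ exactly when $s_j\equiv l\pmod4$. Beyond the range $0\le s_j\le4M$, the inequalities $g_j,g_j'\ge0$ express exactly (3). Feasible points thus correspond to the states of Example 1, and all forms take values in $E$ on them.

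Two distinct feasible points that differ in a single variable differ in it by one, since the forms $f_{j,l}$ take values in $\{0,1\}$. Such pairs correspond exactly to the moves of Example 1.

The four variables of counter $j$ occur in $4,3,3,4$ forms when $j\ge2$, and in $3,2,2,3$ forms when $j=1$. Add copies of each variable as further forms until it occurs in exactly seven. Each variable receives at least three copies, and the total number of forms is $k=20H+4$.

Collect the forms into an injective affine map

$$z(u)=z^0+Bu\in\mathbb R^k.$$

Here $z^0\in E^k$ represents the zero state. Call the support of a column of $B$ a *block*. Blocks have seven elements, and two different blocks share at most four.

**Lemma C.2.** *There is $G\in\mathbb R^{7\times k}$ with $GB=0$ that has the following properties. Any six columns of $G$ are independent. If the columns indexed by $J$ fail to span $\mathbb R^7$, then either $|J|\le6$ or $J$ is a block.*

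**Proof.** First we show that $Bv$ has at least eight nonzero entries whenever $v$ has at least two. If $v$ has three or more, the copies supply nine. If it has exactly two, the copies supply six. In that case, the four entries belonging to some counter are not all equal. At least two of their cyclic differences are then nonzero, and these are entries of $Bv$.

Now let $J$ have seven elements and not be a block. No nonzero vector in $\operatorname{im}B$ is supported on $J$. Equivalently, the coordinate projection $(\operatorname{im}B)^\perp\to\mathbb R^J$ is onto. Thus $\det G_J$ is a nonzero polynomial in seven rows chosen from $(\operatorname{im}B)^\perp$. Choose the rows so that none of these finitely many determinants vanishes.

Two different blocks cannot share six elements. Hence every set of at most six indices is contained in a seven-element set that is not a block, and every set of at least eight indices contains one. Both properties follow. ∎

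**Lemma C.3.** *Consider a path in $\{z\ge0:Gz=Gz^0\}$ between $z(u)$ and $z(u')$, where $u\ne u'$ are feasible. Suppose that at every point the columns $\gamma_l$ with $z_l\notin E$ fail to span $\mathbb R^7$. Then there is a sequence of moves from $u$ to $u'$, without repeated states, whose images under $z$ all lie on the path. If the path is a straight segment, then $u$ and $u'$ differ by one move.*

**Proof.** Choose a block and prescribe values in $E$ for all coordinates outside it. By Lemma C.2, the solutions of $Gz=Gz^0$ with these values form either the empty set or a line parallel to the corresponding column of $B$. Call these finitely many lines *tracks*.

Any six columns of $G$ are independent, so only finitely many solutions have at most six coordinates outside $E$. By Lemma C.2, every other point of the path lies on a track. The image of the path has no isolated points, so it lies entirely in the closed union of the tracks.

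Suppose a track passes through $z(\bar u)$, where $\bar u$ is feasible, and meets a different track at a point $z\ge0$. Then $z=z(\tilde u)$, where $\tilde u$ differs from $\bar u$ only in the variable of the first track. The second track belongs to a different variable, since distinct parallel lines do not meet. The copies of the first variable lie outside the second track's block, so their values belong to $E$. Thus $\tilde u$ is integral. Since $z\ge0$, it is feasible.

The image of the path contains a simple arc between its endpoints. This arc lies in a finite union of lines, so it is polygonal, and each corner lies on two tracks. Starting from $z(u)$, the preceding paragraph shows inductively that every corner represents a feasible point. Consecutive vertices differ in one variable and hence by one move. A straight segment has no corners. ∎

### C.3 The lower bound

Given $n\ge2100$ and $13\le d\le n$, set

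$$q=7,\qquad H=\lfloor n/150\rfloor,\qquad k=20H+4,\qquad r=\lfloor(d-11)/2\rfloor.$$

Then $d/14\le r\le d/2$. The number of samples available for digits is

$$N=n-3k-10=n-60H-22\ge n/2.$$

Write $N=\sum_{t=1}^r(p_t-1)$ with the summands as equal as possible. Each radix satisfies

$$p_t\ge1+\lfloor n/d\rfloor\ge\max\{2,n/d\}\ge(2n/d)^{1/2}.$$

Consequently,

$$Q\ge(2n/d)^{d/28},\qquad Q\ge1+N>n/2.\tag{7}$$

Apply Proposition 2 with $G$ and $z^0$ from Section C.2. If $11+2r<d$, append a zero column to $X$. A counter move changes exactly seven coordinates of $z(u)$. By Lemma C.1 and property (i), there are connected minimizers $\theta,\theta'$ such that $Z(\theta)=z^0$ and $Z(\theta')$ represents a state with $s_H=4M$.

Take any path in $\Theta^*(n)$ from $\theta$ to a permutation of $\theta'$, and let $\ell$ be its length. By property (ii), its image under $Z$ satisfies the hypotheses of Lemma C.3. By Lemma C.1, this image contains at least $Q^H+1$ distinct points $z(u)$ with $u$ feasible.

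Choose one visiting time for each of these integer points, and order the times. Between consecutive times, some coordinate of $Z$ changes by at least one. Property (iii) and (7) give

$$\frac\ell\rho\ge\frac{Q^H}{3n^3Q^2}\ge Q^{H-6}\ge(2n/d)^{nd/8400}.$$

Here we used $3n^3\le24Q^3\le Q^4$ and $H-6\ge n/150-7\ge n/300$.

It remains to count activation patterns. All output weights are nonnegative, so two minimizers with the same pattern lie in a common cell of Section C.1. Along the path constructed there, each neuron stays on one ray and each $\alpha_j^2$ is affine. Thus $Z$ traces a segment. By Lemma C.3, two different counter states represented with the same pattern differ by one move.

Every move changes the parity of $\sum_js_j$, so no pattern represents three states. The path therefore visits at least $Q^H/2\ge R$ patterns. This completes the proof of Theorem 1. ∎

## D Proofs in Section 3.3

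**Proof of Theorem 2.** The assumptions imply $\max\{t-b,3\}+\max\{t-a,3\}\le t$. We can therefore choose integers $N_1,N_2\ge2$ with

$$N_1+1\ge t-b,\qquad N_2+1\ge t-a,\qquad N:=N_1+N_2=t-2.$$

Partition $[N]$ into sets $I_1,I_2$ of these sizes. For $s\in\{0,1\}^N$, let $A_l=\sum_{i\in I_l}s_i$ and define

$$g(s)=\sum_{l=1}^2\Big(1-\frac{A_l}{N_l}\Big)\Big(1-\frac{A_l}{N_l-1}\Big)-1+2A_1A_2.$$

Each product in the sum is nonnegative, and it equals one when $A_l=0$. It follows that $g\ge0$. Its zeros are exactly the indicators of the $t$ sets $I_l$ and $I_l\setminus\{i\}$, for $l=1,2$ and $i\in I_l$.

On the cube, write $g(s)=g(0)+\sum_ig_is_i+\sum_{i<j}g_{ij}s_is_j$. Define a symmetric matrix indexed by $\{0,\dots,N\}$ through

$$K_{00}=4N,\qquad K_{ii}=2,\qquad K_{0i}=-1-\varepsilon g_i/2,\qquad K_{ij}=-\varepsilon g_{ij}/2\quad(1\le i<j).$$

It is positive definite at $\varepsilon=0$. For small $\varepsilon>0$, it is therefore the Gram matrix of nonzero samples $x_0,\dots,x_N$. We have

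$$\Big\|x_0+\sum_is_ix_i\Big\|^2=4N+\varepsilon g(0)-\varepsilon g(s).$$

Subset sums without $x_0$ have squared norm at most $2N+O(\varepsilon)$. Hence $V$ is indexed by the zeros of $g$.

As $\varepsilon\to0$, the vector $h_s$ tends to $(4N-\sum_is_i,\ s)$, an invertible linear image of $(1,s)$. For $l=1,2$,

$$\sum_{i\in I_l}(1,1_{I_l\setminus\{i\}})-(N_l-1)(1,1_{I_l})=(1,0).$$

Together with the differences $(1,1_{I_l})-(1,1_{I_l\setminus\{i\}})$, this shows that the $t$ vectors $(1,s)$ span $\mathbb R^{t-1}$. Subtracting the two identities gives their unique linear relation, up to scale. It has $N_1+1$ positive and $N_2+1$ negative coefficients. For small $\varepsilon$, the vectors $h_s$ have the same rank and a relation $\sum_s\lambda_sh_s=0$ with the same signs.

Select $t-b$ indices with $\lambda_s>0$ and $t-a$ indices with $\lambda_s<0$. Put $c_s=|\lambda_s|$ at the selected indices and $c_s=2|\lambda_s|$ elsewhere. For $y^*=\sum_sc_sh_s$,

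$$\mathcal P=\{c+\xi\lambda:-1\le\xi\le1\}.$$

The endpoints have supports of sizes $b$ and $a$, with independent features. Every interior point has support of size $t$, with dependent features. Proposition 1 gives $m^*=a$ and $M^*=b$.

For $b\le m<t$, the set $\mathcal P(m)$ consists of the two endpoints. It is a continuous permutation-invariant image of $\Theta^*(m)$, which proves disconnectedness. There are $t-1$ samples, so (2) gives connectivity for all $m\ge t$. Finally, append $n-t+1$ samples with zero input and zero label. ∎

## E Proofs in Section 4

**Proof of Corollary 1.** By Lemma B.1, the sum $v$ of all rows belongs to $V$. By (4), $\nu_i=x_i\cdot v/\beta>0$ for every $i$. Rotate the input space so that $v/\beta$ is the last basis vector. This preserves lengths in parameter space.

Replace $x_i$ by $x_i/\nu_i$, whose last coordinate is one, and use the label $y_i^*/\nu_i+\nu_i$. If $f$ denotes the output on the unscaled inputs, the new squared loss is

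$$\frac12\sum_i\frac{(f_i-y_i^*)^2}{\nu_i^2}-\mathbf 1^T(f-y^*)+\frac12\|\nu\|^2.$$

The proof of Proposition 1(a) gives the same minimizers. Their activation patterns are also unchanged. ∎

**Proof of Corollary 2.** Let $p^*$ be the optimal value and $\rho=\|\theta\|$. For sufficiently small $\delta>0$, no path of length at most $R\rho/2$ joins $\theta$ to a permutation of $\theta'$ within $\{L\le p^*+\delta\}$. Otherwise, take such paths with $\delta\to0$ and parametrize them at constant speed. The Arzelà–Ascoli theorem gives a limit path in $\Theta^*(n)$ of length at most $R\rho/2$, contradicting Theorem 1.

By compactness, we may also choose $\delta$ so that this sublevel set lies in the ball of radius $2\rho$. Put $\lambda=p^*+\delta/2$.

For any dataset, with objective $\tilde L$, the set $\{\tilde L\le\lambda\}$ lies in the ball of radius $\sqrt{2\lambda/\beta}$. For data sufficiently close to $(X,y)$, we have $|\tilde L-L|\le\delta/2$ on that ball. Hence

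$$\Theta^*(n)\subseteq\{\tilde L\le\lambda\}\subseteq\{L\le p^*+\delta\}.$$

The first inclusion connects $\theta$ to $\theta'$, and the second gives the length bound. Each segment in this set has length at most $4\rho$, so a polygonal path needs at least $R/8$ segments. ∎
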